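\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}
\title{Prophet inequalities for L\'evy processes\\ with polynomial rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of an infinite horizon optimal stopping problem for a L\'evy process is compared with the gain of a prophet, who knows the whole trajectory, when the reward is built from a polynomial of degree $n$. If the polynomial is non-negative to the right of the starting point and the overall maximum is finite, the expected reward at the maximum is at most $C_n$ times the value. The best constant $C_n\sim 2n$ is a Gauss--Laguerre type quadrature of the exponential function. For the reward $(x^+)^n$ the best constant is $n!(e/n)^n$. Brownian motion attains both. The ratio between the prophet's gain and the value is at most $2n+O(n^{1/3})$ for the modulus of a polynomial in any dimension, which is asymptotically optimal, and $O(n\log^3n)$ for the positive part of any polynomial in one variable. Quadratic and cubic rewards are discussed as examples.
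\end{abstract}

{Keywords: Optimal stopping, L\'evy processes, polynomial rewards, prophet inequalities}

{AMS MSC: 60G40, 60G51}

\section{Introduction}

\cite{dlt} expressed the solution of the optimal stopping problem for a random walk and the reward $x^+$ through the overall maximum $M$ of the walk. The rewards $(x^+)^n$ were treated, by means of the Appell polynomials of $M$, by \cite{ns04} for random walks and by \cite{ks} for L\'evy processes, and real exponents by \cite{ns07}. The mechanism behind these solutions was isolated by \cite{surya} and \cite{cst}. \cite{mm} applied it to the rewards
\begin{equation}\label{eq:reward}
g(x)=\big(p(x^+)\big)^+,\qquad p\text{ a polynomial},\quad p(0)=0.
\end{equation}
They compute the \emph{averaging polynomial} $P$, defined by $\E_xP(M)=p(x)$, and give conditions under which the value function is $\E_xP(M)\ind_{\{M\geq x^*\}}$, where $x^*$ is the largest root of $P$. Later, \cite{ly} proved that increasing, log-concave and right-continuous rewards have one-sided solutions.

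In these formulas the decision maker obtains the mean of a truncation of $P$ at the maximum. Someone able to stop exactly at the maximum would obtain the mean of $g$ itself. It is then natural to ask how large the quotient of the two quantities can be, and whether it can be bounded in terms of the degree alone, uniformly in the coefficients, the discount rate and the process.

Bounds of this kind are called prophet inequalities. For independent non-negative rewards the constant is $2$, see \cite{krengel}. For sums of independent \emph{centered} variables and a finite horizon, constants not larger than $2$ were obtained by \cite{klass} and, for convex rewards, by \cite{ck}. For the linear reward without centering we refer to \cite{wittmann}, to \cite{m00} for L\'evy processes, and to the recent work of \cite{kleer} on random walks known through samples. The linear case of our first two theorems, where the constant is $e$, is not new. It also follows from the formula of \cite{dlt} and the fact that geometric sums are ``new worse than used'' \citep{brown}. Maximal inequalities for polynomials in independent variables, with constants depending on the degree, can be found in \cite{kw}. We do not know of earlier prophet inequalities for arbitrary L\'evy processes and rewards of higher degree.

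The paper has two purposes. The first is to find the best constants in the comparison of $\E_xg(M)$ with the value, for polynomials that are non-negative to the right of the starting point, and for powers of concave functions. They grow as $2n$ and $\sqrt{2\pi n}$ respectively, and in both cases no L\'evy process is worse than Brownian motion. The second is to treat rewards that are not monotone, for which the prophet need not stop at the maximum and the solution need not be one-sided. For the modulus of a polynomial the best constant is still asymptotic to $2n$, in every dimension. For the whole class \eqref{eq:reward} we determine its order up to a factor $\log^3n$.

Section 2 contains the statements and a reduction to random walks. Section 3 deals with the reward at the maximum, and Section 4 with rewards that are not monotone. In Section 5 we work out the quadratic and cubic cases, and show two situations in which no inequality holds.

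\section{Formulation of the problem and main results}

Let $X=\{X_t\}_{t\geq0}$ be a L\'evy process that starts at $x$ under $\Prob_x$. It is real valued except in Theorem \ref{th:modulus}. Given a discount rate $r\geq0$, let $\zeta$ be an independent exponential time of parameter $r$, with $\zeta=\infty$ if $r=0$. By a \emph{reward} we always mean a continuous function $g\geq0$. The value function and the gain of the prophet are
$$
V(x)=\sup_\tau\E_xe^{-r\tau}g(X_\tau)\ind_{\{\tau<\infty\}},\qquad
U(x)=\E_x\sup_{t<\zeta}g(X_t),
$$
where $\tau$ runs over the stopping times of $X$. Both may be infinite. Conditioning on $X$ gives
$$
V(x)\leq\E_x\sup_{t\geq0}e^{-rt}g(X_t)\leq U(x),
$$
so upper bounds for $U$ apply also to a prophet who is not told $\zeta$. The overall maximum is $M=\sup_{t<\zeta}X_t$. When it is finite, $\E_xg(M)\leq U(x)$, with equality if $g$ is non-decreasing.

To define our first constant, write $n+1=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$. Let $\pi$ be the monic Laguerre polynomial of degree $m$ for the weight $t^\varepsilon e^{-t}$ on $[0,\infty)$, and let $t_1<\dots<t_\ell$, where $\ell=m+\varepsilon$, be the distinct roots of
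$$
\omega(t)=t^\varepsilon\pi(t)^2.
$$
The quadrature formulas of Gauss ($\varepsilon=0$) and Radau ($\varepsilon=1$) provide weights $\alpha_i>0$ such that
\begin{equation}\label{eq:quad}
\int_0^\infty q(t)e^{-t}dt=\sum_{i=1}^\ell\alpha_iq(t_i)\quad\text{whenever }\deg q\leq n,
\end{equation}
see Section 3.1 in \cite{gautschi}. We put
$$
C_n=\sum_{i=1}^\ell\alpha_ie^{t_i}.
$$
Thus $C_0=1$, $C_1=e$, $C_2=(1+e^2)/2$ and $C_3=5.984\dots$

\begin{theorem}\label{th:gauss}
Assume that $M<\infty$ a.s., and that the reward $g$ coincides on $[0,\infty)$ with a polynomial of degree at most $n$, where $n\geq1$. Then
\begin{equation}\label{eq:gauss}
\E_xg(M)\leq C_nV(x)
\end{equation}
for $x\geq0$, and for all $x\in\R$ if $g$ vanishes on $(-\infty,0]$. For Brownian motion with $r=1/2$ and $x=0$ there is such a reward with $V(0)=1$ for which equality holds. If $n$ is odd, it is of the form \eqref{eq:reward}. Moreover $C_n\leq2n+3$ and $C_n=2n+O(n^{1/3})$.
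\end{theorem}

\begin{corollary}\label{cor}
Let $K_n$ be the smallest constant such that $U\leq K_nV$ for all $X$ and $r$ with $M<\infty$ a.s., and all non-decreasing rewards \eqref{eq:reward} with $\deg p\leq n$. Then $C_{n-1}\leq K_n\leq C_n$. In particular $K_n\sim2n$.
\end{corollary}

\begin{theorem}\label{th:power}
Assume that $M<\infty$ a.s., and that $g^{1/\nu}$ is concave on $[0,\infty)$ for some real $\nu\geq1$. Then
\begin{equation}\label{eq:power}
\E_xg(M)\leq c_\nu V(x),\qquad c_\nu=\Gamma(\nu+1)\Big(\frac e\nu\Big)^\nu,
\end{equation}
for $x\geq0$, and for all $x\in\R$ if $g$ vanishes on $(-\infty,0]$. Equality holds for $g(x)=(x^+)^\nu$, Brownian motion, $r=1/2$ and $x=0$.
\end{theorem}

\begin{remark}\label{rem:real}
Let $p$ be monic of degree $n$ with only real roots, the largest being $x_0$. On $[x_0,\infty)$ the function $p^{1/n}$ is a geometric mean of affine functions, hence concave. After a translation, Theorem \ref{th:power} gives $U\leq c_nV$ for $g=p\ind_{[x_0,\infty)}$, where $c_n\sim\sqrt{2\pi n}$.
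\end{remark}

The next two results hold for all $r\geq0$, with no assumption on $M$.

\begin{theorem}\label{th:modulus}
Let $X$ be a L\'evy process in $\R^d$, and $g=|p|$ for a real polynomial $p$ on $\R^d$ of degree at most $n$, where $n\geq1$. Then
$$
U(x)\leq\Big(2n+\frac32n^{1/3}+2\Big)V(x),\qquad x\in\R^d.
$$
No constant smaller than $C_n$ has this property, even for $d=1$.
\end{theorem}

\begin{theorem}\label{th:all}
There is an absolute constant $A$ with the following property. Let $X$ be a real L\'evy process, $p$ a real polynomial of degree $n\geq1$, and $g=|p|\ind_D$, where $D$ is a union of connected components of $\{x\in\R\colon p(x)\neq0\}$. Then
$$
U(x)\leq A\,n\log^3(n+1)\,V(x),\qquad x\in\R.
$$
\end{theorem}

\begin{remark}
Theorem \ref{th:all} covers $g=p^+$ and every reward \eqref{eq:reward}, whether or not the solution is one-sided. By Corollary \ref{cor}, the factor $n$ is necessary. We do not know whether the logarithmic factor can be removed.
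\end{remark}

As in \cite{m02}, we pass to discrete time. Observe $X$ only at the multiples of $\Delta=2^{-j}$, and let $V_\Delta$, $U_\Delta$, $M_\Delta$ be the corresponding objects. Then $V_\Delta\leq V$. By right-continuity of the paths, $U_\Delta\uparrow U$ and $M_\Delta\uparrow M$ as $j\to\infty$, and by Fatou's lemma $\E_xg(M)\leq\liminf\E_xg(M_\Delta)$. It is therefore enough to prove the four upper bounds for random walks.

Accordingly, \emph{in the proofs of the upper bounds} $\{X_k\}$ is a random walk, $\zeta$ is an independent time with values in $\{1,2,\dots,\infty\}$ and $\Prob(\zeta>k)=\beta^k$, where $0<\beta\leq1$, and $V,U,M$ refer to this model. Stopping times are relative to $\G_k=\sigma(X_j,\ind_{\{j<\zeta\}}\colon j\leq k)$. We may always assume $V(x)<\infty$.

\begin{lemma}\label{lem:basic}
{\rm(a)} Let $\sigma\leq\tau$ be stopping times and let $Z$ be $\G_\sigma$-measurable. On $\{\sigma<\zeta\}$,
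\begin{equation}\label{eq:super}
\E_x\big[V(Z+X_\tau-X_\sigma)\ind_{\{\tau<\zeta\}}\mid\G_\sigma\big]\leq V(Z).
\end{equation}
{\rm(b)} For every $y$ and $b>0$ we have $\Prob_y(g(X_k)\geq b\text{ for some }k<\zeta)\leq V(y)/b$.

\noindent{\rm(c)} Assume that $M<\infty$ and $g=0$ on $(-\infty,0]$. If $\E_xg(M)\leq CV(x)$ for $x\geq0$, the same holds for all $x$.
\end{lemma}
\begin{proof}
As the increasing limit of the finite horizon values, $V$ is Borel, $V\geq g$, and $V(y)\geq\beta\E_yV(X_1)$. So $V(X_k)\ind_{\{k<\zeta\}}$ is a non-negative supermartingale under $\Prob_y$ whenever $V(y)<\infty$. Given $\G_\sigma$, on $\{\sigma<\zeta\}$, the pair $(X_{\sigma+\cdot}-X_\sigma,\zeta-\sigma)$ has the law of $(X,\zeta)$ under $\Prob_0$. Optional sampling gives (a), and (b) follows by stopping when $g(X_k)\geq b$. For (c), let $\sigma$ be the entrance time to $[0,\infty)$. Then
$$
\E_xg(M)=\E_x\big[\E_{X_\sigma}g(M);\sigma<\zeta\big]\leq C\,\E_x[V(X_\sigma);\sigma<\zeta]\leq CV(x),
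$$
which completes the proof.
\end{proof}

\section{The reward at the maximum}

Fix $x\geq0$, which is enough by Lemma \ref{lem:basic}(c). Let $\sigma_1<\sigma_2<\cdots$ be the strict ascending ladder times and $\theta=\Prob_x(\sigma_1<\zeta)$. As $M<\infty$, we have $\theta<1$. If $\theta=0$ then $M=x$, and there is nothing to prove because $C_n,c_\nu\geq1$. Otherwise let $F$ be the law of $X_{\sigma_1}-X_0$ given $\sigma_1<\zeta$, and let $\{Y_k\}$ be a random walk with steps of law $F$.

By the strong Markov property, the event $\{\sigma_k<\zeta\}$ has probability $\theta^k$, and given this event $(X_{\sigma_1},\dots,X_{\sigma_k})$ is distributed as $(Y_1,\dots,Y_k)$. Together with \eqref{eq:super}, this gives
\begin{equation}\label{eq:ladder}
\E_xg(M)=(1-\theta)\sum_{k\geq0}\theta^k\E_xg(Y_k),\qquad
\E_x\theta^\kappa g(Y_\kappa)\leq V(x),
\end{equation}
for every finite stopping time $\kappa$ of $Y$. We denote $\lambda=\theta/(1-\theta)$.

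\subsection{The extremal polynomial}

The following lemma transfers the problem from an arbitrary process to the exponential distribution, without raising the degree.

\begin{lemma}\label{lem:transfer}
For $g$ as in Theorem \ref{th:gauss} there is a polynomial $q$ of degree at most $n$ such that
$$
q(t)\leq V(x)e^t\quad(t\geq0),\qquad\int_0^\infty q(t)e^{-t}dt=\E_xg(M).
$$
\end{lemma}
\begin{proof}
Let $g=p$ on $[0,\infty)$. By \eqref{eq:ladder}, $\E_xp(Y_1)<\infty$, so $F$ has a finite moment of order $\deg p$. Let $H$ be a compound Poisson process with $H_0=0$, rate $\lambda$ and jump law $F$, and define
$$
q(t)=\E\,p(x+H_t)=e^{-\lambda t}\sum_{k\geq0}\frac{(\lambda t)^k}{k!}\E_xg(Y_k).
$$
The cumulants of $H_t$ up to order $\deg p$ are proportional to $t$, so $q$ is a polynomial of degree at most $n$. As $\E_xg(Y_k)\leq\theta^{-k}V(x)$ and $\lambda/\theta-\lambda=1$, we get $q(t)\leq V(x)e^t$. Finally,
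$$
\int_0^\infty e^{-(1+\lambda)t}\frac{(\lambda t)^k}{k!}dt=\frac{\lambda^k}{(1+\lambda)^{k+1}}=(1-\theta)\theta^k,
$$
and \eqref{eq:ladder} gives the value of the integral.
\end{proof}

Let $q_n$ be the polynomial of degree at most $n$ that interpolates $e^t$ at the $n+1$ roots of $\omega$, counted with multiplicity. Its role in one-sided approximation is classical, see \cite{bd}. To use it as a reward we also need its sign.

\begin{proposition}\label{prop}
{\rm(a)} $0\leq q_n(t)\leq e^t$ for $t\geq0$, and $\int_0^\infty q_n(t)e^{-t}dt=C_n$. If $n$ is odd, $q_n(0)=0$.

\noindent{\rm(b)} For $n\geq1$ we have $t_\ell\leq C_n\leq2n+3$.
\end{proposition}
\begin{proof}
(a) All divided differences of $e^t$ at real points are positive. Hence $q_n$ has degree $n$ and a positive leading coefficient, and $e^t-q_n(t)$ has the sign of $\omega(t)$. This gives the upper bound. The integral is given by \eqref{eq:quad}.

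Put $f(t)=q_n(t)e^{-t}$ and $P=q_n-q_n'$, so that $f'=-Pe^{-t}$. The polynomial $P$ vanishes at the $m$ roots of $\pi$. As $f(t_i)=1$ for all $i$, it also vanishes at some $s_i\in(t_i,t_{i+1})$ for each $i<\ell$. These are $m+\ell-1=n$ roots, so for some $c>0$
$$
\frac{P(t)}{\omega(t)}=c\,\frac{\prod_{i<\ell}(t-s_i)}{\prod_{i\leq\ell}(t-t_i)}=\sum_{i=1}^\ell\frac{b_i}{t-t_i},
$$
where all $b_i>0$ by interlacing. Therefore
$$
f(t)=\sum_{i=1}^\ell b_i\int_t^\infty\frac{\omega(s)}{s-t_i}\,e^{-s}ds.
$$
If $t\geq t_i$, the $i$-th integrand is non-negative. If $0\leq t<t_i$, then $t_i$ is a root of $\pi$, and the integral over $[0,\infty)$ vanishes by orthogonality. The $i$-th integral is then minus the integral over $[0,t]$, which is again non-negative. Thus $f\geq0$. For odd $n$ all the $t_i$ are roots of $\pi$, so $f(0)=0$.

(b) For the lower bound we use the Chebyshev--Markov--Stieltjes argument. Let $\tilde q$, of degree less than $n$, interpolate $e^t$ at the roots of $\omega(t)/(t-t_\ell)$, which include every $t_i$. This last polynomial is non-positive on $[0,t_\ell]$, so $\tilde q(t)\geq e^t$ there. For $t\geq t_\ell$, Newton's interpolation formula shows that $\tilde q(t)>0$. Hence $C_n=\int_0^\infty\tilde q(t)e^{-t}dt\geq t_\ell$.

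For the upper bound let first $n=2m-1$. In terms of the usual Laguerre polynomials, $\phi_k=(-1)^kL_k$ are orthonormal for $e^{-t}dt$ and satisfy
$$
t\phi_k=(k+1)\phi_{k+1}+(2k+1)\phi_k+k\phi_{k-1},\qquad\int_0^\infty\phi_k(t)e^{-t/2}dt=2.
$$
Let $J$ be the symmetric tridiagonal matrix of this recurrence, indexed from $0$, and $J_m$ its leading $m\times m$ block. The Gauss nodes are the eigenvalues of $J_m$, and the weights are the squared first components of its unit eigenvectors \citep[Section 3.1]{gautschi}. So $C_n=(e^{J_m})_{00}$. As the entries of $J$ are non-negative,
$$
0\leq(J_m^j)_{0k}\leq(J^j)_{0k}=\int_0^\infty t^j\phi_k(t)e^{-t}dt.
$$
Summing the exponential series we obtain $0\leq(e^{J_m/2})_{0k}\leq2$, and
$$
C_n=\sum_{k<m}\big((e^{J_m/2})_{0k}\big)^2\leq4m=2n+2.
$$
For even $n$, apply the quadrature of degree $n+1$ to $1+\int_0^tq_n(s)ds\leq e^t$. It gives $1+C_n\leq C_{n+1}\leq2n+4$.
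\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
By Lemma \ref{lem:transfer} and \eqref{eq:quad},
$$
\E_xg(M)=\sum_i\alpha_iq(t_i)\leq C_nV(x).
$$
Let now $X$ be Brownian motion and $r=1/2$. Under $\Prob_0$ the maximum is exponential with parameter one and $e^{X_t-t/2}$ is a martingale. In consequence, for any reward with $g(y)\leq e^y$ for all $y$,
\begin{equation}\label{eq:bm}
V(0)\leq1,\qquad\E_0g(M)=\int_0^\infty g(t)e^{-t}dt.
\end{equation}
Take $g(y)=q_n(y)$ for $y\geq0$ and $g(y)=q_n(0)e^y$ for $y<0$. Proposition \ref{prop}(a) gives $\E_0g(M)=C_n$, so $V(0)=1$ and \eqref{eq:gauss} is an equality. The estimates of $C_n$ follow from Proposition \ref{prop}(b), since the largest root of $\pi$ is $4m+O(m^{1/3})$ \citep[Section 6.32]{szego}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A non-zero, non-decreasing reward \eqref{eq:reward} vanishes up to some point and equals $p$ from that point on. So Theorem \ref{th:gauss} applies after a translation. For the lower bound use \eqref{eq:bm} with $p(t)=\int_0^tq_{n-1}(s)ds$. On $[0,\infty)$ this polynomial is non-decreasing and bounded by $e^t$, and $\int_0^\infty p(t)e^{-t}dt=C_{n-1}$.
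\end{proof}

\begin{remark}
For Brownian motion with $r=1/2$, the polynomial $P=q_n-q_n'$ is the averaging polynomial of $q_n$. Starting from $0$, the first passage time over $t_i$ yields $e^{-t_i}q_n(t_i)=1$. The extremal reward is thus one for which all the quadrature nodes are optimal thresholds at the same time.
\end{remark}

\subsection{Powers of concave functions}

Here we compare directly with the Brownian problem for the reward $s^\nu$. For $s\geq0$, the gain of the prophet and the value in that problem are
$$
u(s)=\int_0^\infty(s+t)^\nu e^{-t}dt,\qquad
v(s)=\begin{cases}\nu^\nu e^{s-\nu},&s\leq\nu,\\ s^\nu,&s\geq\nu.\end{cases}
$$
Both are continuously differentiable. With $w=c_\nu v-u$ we have
\begin{equation}\label{eq:ode}
u'=u-s^\nu,\qquad w(0)=0,\qquad w'=w+s^\nu\ \text{ on }[0,\nu].
\end{equation}

\begin{lemma}\label{lem:uw}
The function $w$ is non-negative and non-decreasing. For $\eta\geq0$ and $\chi(\eta)=(1+\eta/\nu)^\nu-1$,
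\begin{align*}
u(s+\eta)-u(s)&\leq u'(s)\chi(\eta)\quad\text{if }s\geq\nu,\\
w(s+\eta)-w(s)&\geq w'(s)\chi(\eta)\quad\text{if }0\leq s\leq\nu.
\end{align*}
\end{lemma}
\begin{proof}
For $s\geq\nu$ and $t\geq0$ we have $(s+t+\eta)^{\nu-1}\leq(s+t)^{\nu-1}\chi'(\eta)$. Hence $u'(s+\eta)\leq u'(s)\chi'(\eta)$, and we integrate in $\eta$.

The continuous function $w'/v'$ vanishes at $0$ and is non-decreasing. In fact, on $(0,\nu)$ we have $(e^{-s}w')'=\nu s^{\nu-1}e^{-s}$ by \eqref{eq:ode}, while for $s\geq\nu$
$$
\frac{w'(s)}{v'(s)}=c_\nu-\int_0^\infty(1+t/s)^{\nu-1}e^{-t}dt.
$$
This proves the first assertion. Furthermore $\log v'$ is concave, so for $s\leq\nu$
$$
w'(s+\eta)\geq w'(s)\frac{v'(s+\eta)}{v'(s)}\geq w'(s)\frac{v'(\nu+\eta)}{v'(\nu)}=w'(s)\chi'(\eta),
$$
and we integrate again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
The function $R=g^{1/\nu}$ is concave and non-negative on $[0,\infty)$, hence non-decreasing. Excluding the trivial case $R\equiv0$, it is positive on $(0,\infty)$. Define
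$$
\Lg f(y)=\lambda\int\big(f(y+z)-f(y)\big)F(dz),
$$
so that
\begin{equation}\label{eq:step}
\theta\,\E_yf(Y_1)-f(y)=(1-\theta)\big(\Lg f(y)-f(y)\big).
\end{equation}
For $y\geq x$ we have $R(y+z)\leq R(y)+R(x+z)$, and $\int g(x+z)F(dz)<\infty$ by \eqref{eq:ladder}. Also $R(y+z)/R(y)\leq1+z/y$ for $y>0$. By dominated convergence, $\Lg g$ is finite and continuous on $[x,\infty)$, and $\Lg g(y)/g(y)\to0$ as $y\to\infty$.

Let $a$ be the smallest $y\geq x$ with $\Lg g(y)\leq g(y)$. Then $g(a)>0$, since otherwise $\Lg g(a)>0=g(a)$. Multiplying $g$ by a constant, we assume $R(a)=\nu$. With $\eta(z)=R(a+z)-R(a)$,
$$
\lambda\int\chi(\eta(z))F(dz)=\frac{\Lg g(a)}{g(a)}\leq1,\quad\text{with equality if }a>x.
$$
By concavity, $R(y+z)-R(y)$ is at most $\eta(z)$ if $y\geq a$, and at least $\eta(z)$ if $x\leq y<a$. Put $\bar u=u\circ R$ and $\bar w=w\circ R$. Lemma \ref{lem:uw} and \eqref{eq:ode} give
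$$
\Lg\bar u\leq\bar u-g\ \text{ on }[a,\infty),\qquad
\Lg\bar w\geq\bar w+g\ \text{ on }[x,a).
$$
Iterating the first inequality by means of \eqref{eq:step}, we obtain
$$
(1-\theta)\sum_{k\geq0}\theta^k\E_yg(Y_k)\leq\bar u(y),\qquad y\geq a.
$$
Let $\kappa=\min\{k\colon Y_k\geq a\}$, which is finite. Iterating the second inequality up to time $\kappa\wedge j$,
$$
(1-\theta)\E_x\sum_{k<\kappa\wedge j}\theta^kg(Y_k)\leq\E_x\theta^{\kappa\wedge j}\bar w(Y_{\kappa\wedge j})\leq\E_x\theta^\kappa\bar w(Y_\kappa)+\theta^jw(\nu).
$$
We let $j\to\infty$ and split the sum in \eqref{eq:ladder} at $\kappa$. As $\bar u+\bar w=c_\nu g$ on $[a,\infty)$,
$$
\E_xg(M)\leq\E_x\theta^\kappa(\bar w+\bar u)(Y_\kappa)=c_\nu\E_x\theta^\kappa g(Y_\kappa)\leq c_\nu V(x).
$$
The case of equality follows from \eqref{eq:bm} applied to $(e/\nu)^\nu(y^+)^\nu\leq e^y$.
\end{proof}

\section{Rewards that are not monotone}

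Ladder heights are of no help now. Both proofs in this section rest on another consequence of the homogeneity of increments: the stretch of the path between two stopping times can be deleted, and what remains is still controlled by the original problem.

\subsection{The modulus of a polynomial}

We need a growth estimate for weighted polynomials, of the type studied by \cite{mhs}. Its short proof is included.

\begin{lemma}\label{lem:growth}
Let $n\geq1$. There is a function $\mu$ on $[2n,\infty)$, with integral at most $1+\frac32n^{1/3}$, such that $|q(t)|\leq\mu(t)e^t$ for $t\geq2n$ whenever $\deg q\leq n$ and $|q(t)|\leq e^t$ on $[0,2n]$.
\end{lemma}
\begin{proof}
The function
$$
z\mapsto q\big(n+n(z+z^{-1})/2\big)\,z^{-n}e^{-n-n/z}
$$
is analytic in $|z|\geq1$, including infinity, and has modulus at most one on $|z|=1$. The maximum principle at $z=e^s$ gives the estimate with $\mu(n+n\cosh s)=e^{-n(\sinh s-s)}$, $s\geq0$. Using $\sinh s\leq(\cosh s-1)+s$ and $\sinh s-s\geq s^3/6$,
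$$
\int_{2n}^\infty\mu(t)dt\leq1+n\int_0^\infty se^{-ns^3/6}ds=1+\frac{6^{2/3}\Gamma(2/3)}3\,n^{1/3},
$$
and the last coefficient is $1.490\dots$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:modulus}]
Fix an integer $N$. Let $T_0=0$, and let $T_{j+1}$ be the first $k>T_j$ such that $k\leq N$, $k<\zeta$ and $g(X_k)>g(X_{T_j})$, or $\infty$ if there is none. On $\{T_j<\infty\}$ define
$$
h_j=\Prob_x(T_{j+1}=\infty\mid\G_{T_j}),\qquad\gamma_0=0,\quad\gamma_{j+1}=\gamma_j+h_j.
$$
For $t\geq0$, let $\kappa=\kappa(t)$ be the index $j$ with $T_j<\infty$ and $\gamma_j\leq t<\gamma_{j+1}$, or $\infty$ if there is none. It is a stopping time for $\{\G_{T_j}\}$, and $\gamma_\kappa>t-1$ when it is finite. The maximal reward is the last record, so
\begin{equation}\label{eq:clock}
\E_x\max_{k\leq N,\,k<\zeta}g(X_k)=\sum_j\E_x[g(X_{T_j})h_j;T_j<\infty]=\int_0^\infty a(t)dt,
\end{equation}
where $a(t)=\E_x[g(X_{T_\kappa});\kappa<\infty]\leq V(x)$.

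We now keep each increment $\xi_i=X_{T_i}-X_{T_{i-1}}$ independently with probability $s\in[0,1]$. That is, for a function $f$ we put
$$
f_j(s)=\sum_{B\subset\{1,\dots,j\}}s^{|B|}(1-s)^{j-|B|}f\Big(x+\sum_{i\in B}\xi_i\Big)
$$
on $\{T_j<\infty\}$, and $f_j(s)=0$ elsewhere. Take $f=V$, separate the sets that contain $j+1$ from the others, and apply \eqref{eq:super} to the former. On $\{T_j<\infty\}$ this gives
$$
\E_x[V_{j+1}(s)\mid\G_{T_j}]\leq\big(s+(1-s)(1-h_j)\big)V_j(s)\leq e^{-(1-s)h_j}V_j(s).
$$
Hence $e^{(1-s)\gamma_j}V_j(s)$ is a non-negative supermartingale that starts at $V(x)$, and
\begin{equation}\label{eq:thin}
\E_x[V_\kappa(s);\kappa<\infty]\leq e^{-(1-s)(t-1)}V(x).
\end{equation}

Take now $f=p$. Then $p_j(s)$ is the mean of $p(x+\sum\epsilon_i\xi_i)$ over independent Bernoulli variables $\epsilon_i$ of parameter $s$. Each monomial contains at most $n$ of them, so $p_j$ is a polynomial in $s$ of degree at most $n$ (this is the symmetrization device of \cite{mp}). Moreover $|p_j(s)|\leq V_j(s)$ and $p_j(1)=p(X_{T_j})$. By \eqref{eq:thin} at $n+1$ values of $s$, the coefficients of $p_\kappa$ are integrable on $\{\kappa<\infty\}$. For fixed $t>1$, it follows that
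$$
q(y)=e^{t-1}\,\E_x\Big[\operatorname{sgn}\big(p(X_{T_\kappa})\big)\,p_\kappa\Big(\frac y{t-1}\Big);\kappa<\infty\Big]
$$
is a polynomial of degree at most $n$, with $|q(y)|\leq V(x)e^y$ on $[0,t-1]$ and $q(t-1)=e^{t-1}a(t)$. By Lemma \ref{lem:growth}, $a(t)\leq\mu(t-1)V(x)$ for $t\geq2n+1$. So \eqref{eq:clock} is at most $(2n+2+\frac32n^{1/3})V(x)$, and we let $N\to\infty$.

For the last assertion take $X_t=t$, $r=1$ and $p=q_n$. By Proposition \ref{prop}(a), $V(0)=1$ and $U(0)\geq\E\,q_n(\zeta)=C_n$.
\end{proof}

\subsection{The positive part of a polynomial}

In Theorem \ref{th:all} the value function gives no control of $p$ outside $D$, and the previous argument fails. We use the geometry of the complex roots $z_1,\dots,z_n$ of $p$ instead. For real $y$ define
$$
\rho(y)=\Big(2\sum_{j=1}^n\frac1{|y-z_j|}\Big)^{-1},
$$
with $\rho(y)=0$ if $p(y)=0$. If $p(y)\neq0$, the factorization of $p$ gives
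\begin{equation}\label{eq:rho}
\tfrac12|p(y)|\leq|p(y+h)|\leq\sqrt e\,|p(y)|\quad\text{for }|h|\leq\rho(y).
\end{equation}
In particular there is no root within distance $\rho(y)$ of such a point $y$. Hence
\begin{equation}\label{eq:half}
g(y)\leq2g(y+h)\quad\text{for all real $y,h$ with }|h|\leq\rho(y).
\end{equation}

\begin{lemma}\label{lem:count}
Let $y_1,\dots,y_N$ be real numbers such that $p(y_1)\neq0$,
$$
|p(y_{i+1})|\geq4|p(y_i)|\ \text{ for }i<N,\qquad\rho(y_i)\leq|y_b-y_a|\ \text{ for }a<b<i.
$$
Then $N\leq12n(3+2\log_2n)\lceil\log_2(8n+3)\rceil$.
\end{lemma}
\begin{proof}
Put $w_{ij}=\rho(y_i)/|y_i-z_j|$, so that $\sum_jw_{ij}=1/2$. We say that $i$ is \emph{close} to $z_j$ if $w_{ij}\geq1/(4n)$. Then
\begin{equation}\label{eq:double}
\frac N4\leq\sum_{j=1}^n\ \sum_{i\text{ close to }z_j}w_{ij}.
\end{equation}
Fix $z=z_j$. By \eqref{eq:rho}, the intervals of centre $y_i$ and radius $\rho(y_i)$ are disjoint. Those with $R\leq|y_i-z|<2R$ lie within distance $3R$ of $z$, so their radii add up to at most $3R$. The corresponding $w_{ij}$ therefore add up to at most $3$.

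Among the indices close to $z$, if any, choose $i_1$ with the smallest distance $R_1=|y_{i_1}-z|$. Given $i_k$, choose a close index $i_{k+1}$ with the smallest distance $R_{k+1}=|y_{i_{k+1}}-z|\geq(8n+3)R_k$, as long as this is possible. Say that $i_m$ is the last one. The distance of every close index belongs to some $[R_k,(8n+3)R_k)$, so the inner sum in \eqref{eq:double} is at most $3m\lceil\log_2(8n+3)\rceil$. It remains to prove that $m\leq3+2\log_2n$.

Let $3\leq k<m$, $y=y_{i_k}$ and $y'=y_{\max(i_1,i_2)}$. We have
$$
\rho(y)\geq R_k/(4n)>2R_2\geq|y_{i_1}-y_{i_2}|.
$$
The hypotheses then force $i_k<\max(i_1,i_2)$, and so $|p(y')|\geq4|p(y)|$. Note that $|y'-z|\leq R_{k-1}$ and $|y-y'|\leq2R_k$. For a root $z_l$, the quotient $|y'-z_l|/|y-z_l|$ is at most
\begin{itemize}
\item $2R_{k-1}/(R_k-R_{k-1})\leq1/(4n+1)$, if $|z_l-z|\leq R_{k-1}$;
\item $1+2R_k/(R_{k+1}-R_k)\leq1+1/(4n+1)$, if $|z_l-z|>R_{k+1}$;
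\item $4n+1$ in any case, because $|y-z_l|\geq2\rho(y)\geq R_k/(2n)$.
\end{itemize}
Let $n_k\geq1$ be the number of roots with $|z_l-z|\leq R_k$. Multiplying these bounds,
$$
4\leq\frac{|p(y')|}{|p(y)|}\leq e^{1/4}(4n+1)^{n_{k+1}-2n_{k-1}}.
$$
Hence $n_{k+1}>2n_{k-1}$. It follows that $2^l\leq n_{2+2l}\leq n$ whenever $2+2l\leq m$, which gives the bound on $m$.
\end{proof}

The proof now ends with a self-bounding argument in the spirit of \cite{hj}.

\begin{proof}[Proof of Theorem \ref{th:all}]
Let $N$ be the integer part of the bound in Lemma \ref{lem:count}, and $\Lambda=2N^2\geq4$. Fix $\delta,L>0$ and put
$$
W=V+\delta,\qquad U_L(y)=\E_y\Big[L\wedge\sup_{k<\zeta}g(X_k)\Big],\qquad K=\sup_{y\colon W(y)<\infty}\frac{U_L(y)}{W(y)}.
$$
Then $K\leq L/\delta<\infty$, and $W$ also satisfies \eqref{eq:super}. Integrating Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:log}
\E_y\Big[\Lambda W(y)\wedge\sup_{k<\zeta}g(X_k)\Big]\leq(1+\log\Lambda)W(y).
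\end{equation}

Fix $x$ with $W(x)<\infty$. Let $T_0=0$ and write $y_i=X_{T_i}$. Let $T_i$ be the first $k$ with $T_{i-1}<k<\zeta$ such that
$$
g(X_k)\geq\Lambda W(y_{i-1})\quad\text{and}\quad\rho(X_k)\leq|y_b-y_a|\ \text{ for all }1\leq a<b<i,
$$
or $\infty$ if there is none. As $W>g$, the points $y_1,y_2,\dots$ satisfy the hypotheses of Lemma \ref{lem:count}. So $T_{N+1}=\infty$.

Suppose that $T_i\leq k<T_{i+1}\wedge\zeta$. Either $g(X_k)\leq\Lambda W(y_i)$, or there are $1\leq a<b\leq i$ with $|y_b-y_a|<\rho(X_k)$. In the second case $g(X_k)\leq2g(y_a+X_k-y_b)$, by \eqref{eq:half}. Therefore
\begin{align*}
L\wedge\sup_{k<\zeta}g(X_k)\leq{}&\sum_{i=0}^N\ind_{\{T_i<\zeta\}}\Big[\Lambda W(y_i)\wedge\sup_{T_i\leq k<\zeta}g(X_k)\Big]\\
&+2\sum_{1\leq a<b\leq N}\ind_{\{T_b<\zeta\}}\Big[L\wedge\sup_{T_b\leq k<\zeta}g(y_a+X_k-y_b)\Big].
\end{align*}
By the Markov property, \eqref{eq:log} and \eqref{eq:super}, each term of the first sum has mean at most $(1+\log\Lambda)W(x)$. By the Markov property at $T_b$, and then Lemma \ref{lem:basic}(b) at $T_a$, each term of the second sum has mean
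\begin{align*}
\E_x[U_L(y_a);T_b<\zeta]&\leq K\,\E_x[W(y_a);T_{a+1}<\zeta]\\
&\leq\frac K\Lambda\,\E_x[W(y_a);T_a<\zeta]\leq\frac K\Lambda W(x).
\end{align*}
Taking the supremum over $x$ we obtain $K\leq(N+1)(1+\log\Lambda)+K/2$. Thus
$$
K\leq2(N+1)\big(1+\log(2N^2)\big)\leq A\,n\log^3(n+1)
$$
for an absolute constant $A$. We conclude by letting $\delta\to0$ and $L\to\infty$.
\end{proof}

\section{Examples}

\subsection{Example 1: Quadratic polynomials}

The polynomial $p(x)=x^2+ax$ has real roots, and the reward \eqref{eq:reward} vanishes to the left of the larger one. By Remark \ref{rem:real},
$$
U(x)\leq\frac{e^2}2\,V(x)
$$
for every $a$ and every L\'evy process with $M<\infty$. Equality holds at $x=0$ for $a=0$ and Brownian motion with $r=1/2$. Hence $K_2=e^2/2=3.694\dots$

For quadratics that are only required to be non-negative on $[0,\infty)$ the constant is larger. The quadrature has nodes $0$ and $2$ with weights $1/2$, so $C_2=(1+e^2)/2$. It is attained by $q_2(x)=1-x+(1+e^2)x^2/4$.

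\subsection{Example 2: Cubic polynomials}

For $n=3$ we have $\pi(t)=t^2-4t+2$, with roots $2\pm\sqrt2$, and
$$
C_3=\frac{2+\sqrt2}4\,e^{2-\sqrt2}+\frac{2-\sqrt2}4\,e^{2+\sqrt2}=5.984\dots
$$
By the proof of Proposition \ref{prop}, $P(t)=c\,\pi(t)(t-s)$ with $s$ between the two roots. Then
$$
q_3(x)=(P+P'+P''+P''')(x)=c\big(x^3-(1+s)x^2+2sx\big),
$$
where $c=C_3/4$ and, numerically, $s\approx1.621$. The discriminant of $q_3'$ is $4c^2(\pi(s)-1)<0$, so $q_3$ is increasing. In consequence $K_3=C_3$: the worst increasing cubic reward \eqref{eq:reward} is approximately $x^3-2.621x^2+3.242x$. For the pure power $x^3$ the best constant is only $c_3=2e^3/9=4.463\dots$

\subsection{Example 3: Two cases with no prophet inequality}

Some restriction on the reward is necessary. For Brownian motion, $r=1/2$ and $g(x)=(e^x-1)^+$, formula \eqref{eq:bm} gives $V(0)\leq1$ and $U(0)=\infty$.

The homogeneity of the increments cannot be dropped either, even for $g(x)=x^+$ with no discount. Let $X_0=1$ and take $N$ independent increments, the $k$-th being $2^{k-1}$ or $-2^{N+1}$ with equal probabilities. Then $X_k^+$ is a martingale that equals $2^k$ with probability $2^{-k}$ and zero otherwise. The optimal stopping value is $1$, whereas the prophet obtains $1+N/2$.

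\end{document}
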